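# Approximation Algorithms for Hierarchical Graph Cuts: One Hierarchy for Every Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized cut is a standard objective for clustering graphs, and it has been optimized by recursive splitting since its introduction. It was not known whether one recursive splitting can be near-optimal for every number of clusters. We prove that it can. Every undirected graph with non-negative edge capacities and positive vertex weights has a nested sequence of partitions whose $K$-part member is within an absolute constant factor of the optimal $K$-way normalized cut, for all $K$ at once. The constant that we obtain is $10^5$. The proof has several consequences: (i) a deterministic polynomial-time algorithm turns any list of unrelated partitions, one for each $K$, into a hierarchy while losing only this factor; (ii) a randomized polynomial-time algorithm finds a hierarchy that is an $O(\sqrt{\log n\log K})$ approximation for every $K\ge2$; (iii) with degrees as weights, a single hierarchy satisfies a higher-order Cheeger bound at every level. We also show that no constant factor is possible for hypergraphs with arbitrary vertex weights, or when the sum in the objective is replaced by a maximum.

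---

## 1 Introduction

The normalized cut of a partition is the sum, over its parts, of the capacity leaving the part divided by the weight of the part. Shi and Malik [18] proposed this objective together with an algorithm that splits the graph recursively. Hierarchies remain central to current solvers [5, 6], in part because the number of clusters $K$ is rarely known in advance. A hierarchy commits to its early splits, however, and the best partitions for different values of $K$ may cross one another. One would like to know how much this commitment must cost.

Our starting point is the work of Sra, Jegelka and Banerjee [20]. They extend the seeding of Arthur and Vassilvitskii [1] to weighted kernel k-means, and the resulting method, WKKM++, has a notable feature: one sequence of seeds gives an expected $O(\log K)$ approximation for every $K$. Since weighted kernel k-means has the same minimizers as normalized cut [5], they ask whether provably better graph cuts follow [20, Remark 4.1]. The guarantee does not transfer, because the two objectives differ by a large additive term (§4.2). In this paper we obtain a guarantee for every $K$ directly for the cut objective, and with partitions that are nested.

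### 1.1 Results.

All graphs are undirected, with $n$ vertices, non-negative edge capacities and arbitrary positive vertex weights. Degrees as weights give the classical normalized cut, and unit weights give ratio cut. We prove the following.

1. Every graph has a hierarchy whose $K$-part partition is within a factor $10^5$ of the optimum, for all $K$ simultaneously (§4.1).
2. Given partitions $\mathcal R_1,\dots,\mathcal R_n$ into $1,\dots,n$ parts, one can compute in deterministic polynomial time a hierarchy whose $K$-part partition costs at most $10^5$ times as much as $\mathcal R_K$, for all $K$ (§2, §3).
3. A randomized polynomial-time algorithm finds, with high probability, a hierarchy that is within $O(\sqrt{\log n\log K})$ of the optimum for all $K\geq 2$ (§5).
4. The best possible factor is $\Omega(n^{1/4})$ for vertex-weighted hypergraphs. It is $\Omega(n)$ for graphs if the largest ratio replaces the sum of ratios (§6).

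**Implications.** By the second result, hierarchical normalized cut and ordinary normalized cut have the same polynomial-time approximability up to a constant. Any future algorithm for a single $K$ becomes a hierarchical one. The input partitions may also come from a heuristic, such as WKKM++ run once for each $K$. We have not tried to optimize the constant.

There are two obstacles to these results. First, a cluster that is needed late may have been cut at many earlier levels, and the damage could grow with the depth of the hierarchy. We keep the damage bounded by maintaining one flow, of congestion 2, that carries all earlier boundaries to the vertex weights. A rerouting step (Lemma 2.2) makes room in this flow for the next level.

Second, the vertices that belong to no good cluster must be placed somewhere. A bad placement can be harmless when it is made and ruinous later (Example 6.1). We place these vertices by seeds that are chosen with the later levels in view.

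### 1.2 Related work

#### 1.2.1 Hierarchical clustering

The closest results in spirit concern points in a metric space. Dasgupta and Long [4] construct hierarchies that are within a constant of optimal for $K$-center at every level, and Plaxton [14] does so for $K$-median. Lin et al. [11] give a general method that combines geometrically spaced levels with a nesting step. The best achievable factor is called the *price of hierarchy* [2]. We also use geometric levels. Example 6.1 shows, however, that a near-optimal graph partition need not have any good refinement.

For graphs, Dasgupta [3] scores a whole tree by a single cost, which does not bound the normalized cut of each level. Simon and Teng [19] analyze recursive bisection for the total cut of a balanced partition. Tree approximations of graphs [15, 16] preserve all cuts and lose polylogarithmic factors. Hanauer et al. [6] use such trees in a practical normalized cut solver. To our knowledge, no constant bound on the price of hierarchy was known for normalized cut.

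#### 1.2.2 Graph cuts

Lee, Oveis Gharan and Trevisan [9] relate disjoint sets of small conductance to Laplacian eigenvalues, and Li [10] recently proved the sharp inequality. Louis and Makarychev [12] approximate the largest ratio in a $K$-partition within $O(\sqrt{\log n\log K})$, but may return only $(1-\varepsilon)K$ parts. All of these results concern one value of $K$. We use [10] in §4.2 and [12] in §5.

Improving a set by a minimum cut, as in Lemma 2.1, is a known technique [8, 17]. Routing boundary edges into a cluster is a standard tool in the construction of tree approximations [16]. The new step is to keep the congestion constant over arbitrarily many levels.

## 2 Nesting Sparse Sets

### 2.1 Setup and Algorithm.

Let $V$ be the vertex set, $c(u,v)=c(v,u)\ge0$ the capacities, and $w(v)>0$ the weights. Input numbers are rational. We extend functions on vertices and pairs to sets by summation. Put

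$$\operatorname{cut}(S)=c(S,V\setminus S),\qquad \phi(S)=\frac{\operatorname{cut}(S)}{w(S)},\qquad \operatorname{Ncut}(\mathcal R)=\sum_{S\in\mathcal R}\phi(S),$$

where $\mathcal R$ is any family of disjoint non-empty sets. We call $\phi(S)$ the *expansion* of $S$.

Let $\mathrm{OPT}_K$ be the least value of $\operatorname{Ncut}$ over partitions of $V$ into $K$ parts. A *hierarchy* is a sequence of partitions $\mathcal C_1=\{V\},\mathcal C_2,\dots,\mathcal C_n$, each obtained from the previous one by splitting one part in two. For disjoint non-empty $S,T$ we have $\phi(S\cup T)\le\max\{\phi(S),\phi(T)\}$. Hence merging parts never increases $\operatorname{Ncut}$.

**Flows.** A *flow* is an antisymmetric function $f$ on $V\times V$. It has *congestion* $\kappa$ if $|f|\le\kappa c$. Given a supply $m:V\to\mathbb R_{\ge0}$, the amount absorbed at $v$ is $a(v)=m(v)+\sum_u f(u,v)$. For every $U\subseteq V$,

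$$a(U)=m(U)+f(V\setminus U,U).\tag{2.1}$$

We say that $f$ *drains $m$ at rate $\sigma$* if $a(v)\le\sigma w(v)$ for all $v$. We do not require $a\ge 0$.

Call a set $A$ *$\lambda$-linked* if

$$c(U,V\setminus A)\le c(U,A\setminus U)+\lambda w(U)\qquad\text{for all }U\subseteq A.\tag{2.2}$$

Taking $U=A$ shows that a non-empty $\lambda$-linked set has expansion at most $\lambda$. For $R\subseteq V$, let $R^\lambda$ be the largest maximizer of $\lambda w(S)-\operatorname{cut}(S)$ over $S\subseteq R$. It can be found by a minimum cut computation.

**Lemma 2.1** (Trimming)**.**

*(i) $R^\lambda$ is $\lambda$-linked. It is non-empty if $R\neq\emptyset$ and $\phi(R)\le\lambda$.*

*(ii) Every $S\subseteq R$ satisfies $\lambda w(S\setminus R^\lambda)\le\operatorname{cut}(S)$.*

*(iii) If $A$ is $\lambda$-linked, the supply that equals $c(v,V\setminus A)$ on $A$ and zero elsewhere is drained at rate $\lambda$ by a flow of congestion 1 on the edges inside $A$.*

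*Proof.* Let $A=R^\lambda$. Comparing $A$ with $A\setminus U$ gives (2.2). If $\phi(R)\le\lambda$, then $R$ scores at least as well as the empty set, so the largest maximizer is non-empty. Comparing $A$ with $A\cup S$ gives

$$\lambda w(S\setminus A)\le\operatorname{cut}(A\cup S)-\operatorname{cut}(A)\le\operatorname{cut}(S).$$

Part (iii) is the max-flow min-cut theorem, with (2.2) as its cut condition. □

The next lemma is the main tool. It confines all congestion above 1 to a set $Z$ whose boundary edges all carry substantial flow outwards.

**Lemma 2.2** (Rerouting)**.** *Suppose that $m$ can be drained at rate $\sigma$ with congestion 2. In polynomial time one can find such a flow $f$, and a set $Z$, for which*

*(a) $a(v)=\sigma w(v)$ for $v\in Z$;*

*(b) $f(u,v)\ge c(u,v)$ for $u\in Z$ and $v\notin Z$;*

*(c) $|f(u,v)|\le c(u,v)$ for $u,v\notin Z$.*

*Proof.* Among the flows of congestion 2 that drain $m$ at rate $\sigma$, choose one that minimizes the overload

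$$\sum_{(u,v)}\max\{f(u,v)-c(u,v),0\}.$$

This is a linear program. Call an arc $(u,v)$ *open* if $f(u,v)<c(u,v)$, and call a vertex *free* if $a(v)<\sigma w(v)$. Let $Z$ consist of the vertices from which no free vertex can be reached along open arcs. Paths of length zero count, so (a) holds. No open arc leaves $Z$, so (b) holds.

Suppose that $f(u,v)>c(u,v)$ for some $u\notin Z$. Take a simple path of open arcs from $u$ to a free vertex $y$. It does not use $(u,v)$, which is not open, or $(v,u)$, since it starts at $u$. Decrease $f(u,v)$ by a small $\delta>0$ and send $\delta$ along the path.

This moves $\delta$ units of absorption from $v$ to $y$, so the flow remains feasible. It creates no overload and reduces the overload on $(u,v)$. This contradicts the choice of $f$, and (c) follows by antisymmetry. □

**Input.** We are given, for every $K$, a family $\mathcal R_K$ of $K$ disjoint non-empty sets. The families need not cover $V$. Define

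$$r_i=\min_{K\ge i}\ \big(\text{the $i$th smallest expansion in }\mathcal R_K\big).$$

The sequence $r_i$ is non-decreasing, the input contains $i$ disjoint sets of expansion at most $r_i$, and

$$\sum_{i=1}^K r_i\le\operatorname{Ncut}(\mathcal R_K).\tag{2.3}$$

Let $k_0$ be the number of connected components. A set with zero cut is a union of components, so $r_i>0$ for $i>k_0$. Round each of these $r_i$ up to an integer power of 12, and let $\tau_1<\dots<\tau_L$ be the distinct results.

Put $\lambda_t=42\tau_t$ and $N_t=\max\{i:r_i\le\tau_t\}$. Let $\mathcal B_t$ be a family of $N_t$ disjoint sets of expansion at most $\tau_t$, taken from the input.

**Algorithm.** We build successively finer partitions $\mathcal Q_0,\mathcal Q_1,\dots,\mathcal Q_L$, whose parts we call *cells*. Each cell is marked as a *core* or a *remainder*. The cells of $\mathcal Q_0$ are the components, all marked as cores, and initially $m=0$. Level $t$ has three steps.

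1. Apply Lemma 2.2 to $m$ with rate $18\tau_t$, obtaining $Z$.
2. For each $B\in\mathcal B_t$, let $R$ have the least expansion among the non-empty sets $(B\setminus Z)\cap X$ with $X\in\mathcal Q_{t-1}$. Call $R^{\lambda_t}$ a *candidate*.
3. Split every cell that contains a candidate, except for a core that contains exactly one. The candidates in a split cell become cores, and the rest of the cell, if non-empty, becomes a remainder. For each new core $C$ and each $v\in C$, add $c(v,V\setminus C)$ to $m(v)$.

### 2.2 Analysis.

We first show that the algorithm is well defined. None of the constants below depends on the number of levels.

**Lemma 2.3.** *At every level $t$, each $B\in\mathcal B_t$ yields a non-empty $\lambda_t$-linked candidate. After the level, $m$ can be drained at rate $60\tau_t$ with congestion 2.*

*Proof.* We use induction on $t$ and write $\tau=\tau_t$. At the start of the level, $m$ can be drained at rate $5\tau$ with congestion 2. Indeed, either $m=0$, or the induction hypothesis applies and $60\tau_{t-1}\le5\tau$. So step 1 is possible, and (2.1) gives

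$$m(B)\le5\tau w(B)+2\operatorname{cut}(B).$$

Now let $f$ be the flow from step 1, and apply (2.1) to $B\cap Z$. By (b), flow can enter this set only from $Z\setminus B$. By (a),

$$18\tau\, w(B\cap Z)\le m(B)+2\operatorname{cut}(B)\le 9\tau\, w(B).$$

Thus $U=B\setminus Z$ has at least half the weight of $B$, and $\operatorname{cut}(B)\le2\tau w(U)$.

Next apply (2.1) to $U$. By (b), at least $c(U,Z)$ enters from $Z$. By (c), at most $\operatorname{cut}(B)$ leaves along the other edges. Hence

$$m(U)+c(U,Z)\le18\tau\, w(U)+\operatorname{cut}(B)\le20\tau\, w(U).$$

Every edge between two cells of $\mathcal Q_{t-1}$ lies on the boundary of a core created earlier. Its capacity has therefore been added to $m$ at one of its ends, and so

$$\sum_{X\in\mathcal Q_{t-1}}\operatorname{cut}(U\cap X)\le\operatorname{cut}(U)+2m(U)\le\operatorname{cut}(B)+c(U,Z)+2m(U)\le42\tau\, w(U).$$

Some non-empty set $U\cap X$ thus has expansion at most $\lambda_t$. Lemma 2.1(i) gives the first claim.

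The new cores are disjoint and avoid $Z$. By Lemma 2.1(iii), their supplies can be drained at rate $42\tau$ with congestion 1 on the edges inside them. On those edges $f$ has congestion 1, by (c). The sum of these flows and $f$ has congestion 2, and it drains the new supply at rate $60\tau$. □

Let $k_t$ be the number of cores in $\mathcal Q_t$, and let $n_t=k_t-k_{t-1}$. Let $S_t$ be the union of the cells that are split at level $t$.

**Lemma 2.4.**

*(i) $k_t\ge N_t$. In particular, $k_L=n$.*

*(ii) $S_t$ contains at most $3n_t$ cells of $\mathcal Q_t$, and $|\mathcal Q_t|-|\mathcal Q_{t-1}|\le2n_t$.*

*(iii) If $k_{t-1}<i\le k_t$, then $\lambda_t<504\,r_i$.*

*Proof.* The $N_t$ candidates are disjoint. A cell with $p$ candidates contains at least $p$ cores after the level, which gives (i).

Splitting such a cell produces at most $p+1$ cells. It increases the number of cores by some $g\ge\max\{1,p-1\}$. Since $p+1\le3g$ and $p\le2g$, we obtain (ii).

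If $i>k_{t-1}$, then $i>N_\ell$ for all $\ell<t$. So $r_i$ was rounded up to $\tau_t$ or to a later value. Hence $\tau_t<12r_i$, which is (iii). □

A level with $n_t=0$ splits no cell. We delete such levels and renumber. From now on $n_t\ge1$ and $\lambda_{t+1}\ge12\lambda_t$. Parts (ii) and (iii) of Lemma 2.4 remain valid, as does $k_L=n$.

## 3 From Cores to a Hierarchy

The cores have small expansion, but a remainder may have a large boundary and almost no weight. Remainders must therefore be merged with other cells, consistently across levels. Our target at level $t$ is the budget

$$\Gamma_t=\sum_{\ell=1}^t\lambda_\ell n_\ell,\qquad\Gamma_0=0.$$

### 3.1 Setup and Algorithm.

For a vertex $v$, let $h_t(v)$ be the reciprocal of the weight of its cell in $\mathcal Q_t$. Then $h_t\ge h_{t-1}$. Moreover, $\sum_v w(v)h_t(v)$, taken over a union of cells of $\mathcal Q_t$, is the number of those cells. For $t\geq 1$ define

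$$g_t=\frac{h_t}{\Gamma_t}+\sum_{T=t+1}^L2^{T-t}\,\frac{h_T-h_{T-1}}{\Gamma_T}.$$

The first term penalizes a vertex whose cell is light now. The second penalizes a vertex whose cell will become light later.

**Algorithm.** Each cell $X$ receives a *mass* $M(X)\ge\operatorname{cut}(X)$ and a *seed* $s(X)\in V$. A cell of $\mathcal Q_0$ has mass zero, and its seed is any of its vertices. A cell that is not split keeps its mass and seed. When $X$ is split at level $t$, we proceed as follows.

1. A new core $C$ has mass $\lambda_tw(C)$. Its seed minimizes $g_t$ over $C$.
2. The remainder $X'$, if there is one, has mass $M(X)+\lambda_tw(X)$. Its seed minimizes $g_t$ over $X\cup\{s(X)\}$.

The bound $M(X')\ge\operatorname{cut}(X')$ holds because $\operatorname{cut}(X')$ is at most $\operatorname{cut}(X)$ plus the cuts of the new cores in $X$.

Join each cell of $\mathcal Q_t$ to the cell that contains its seed. The unions of the resulting connected groups of cells form a partition $\mathcal P_t$.

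### 3.2 Analysis.

**Lemma 3.1.** *For $t\ge1$, the partition $\mathcal P_t$ refines $\mathcal P_{t-1}$. For all $t$, we have $|\mathcal P_t|\ge k_t$ and $\operatorname{Ncut}(\mathcal P_t)\le28\,\Gamma_t$.*

*Proof.* A cell $X\in\mathcal Q_{t-1}$ and its seed lie in one part of $\mathcal P_{t-1}$. Every cell of $\mathcal Q_t$ inside $X$ has its seed in $X\cup\{s(X)\}$. So no join at level $t$ crosses between parts of $\mathcal P_{t-1}$.

Each cell points to exactly one cell, and every core points to itself. A connected component of such a directed graph has exactly one cycle. Different cores therefore lie in different parts, and $|\mathcal P_t|\ge k_t$.

It remains to bound the cost, which is zero for $t=0$. The part containing $X$ has weight at least $1/h_t(s(X))$. For $t\geq1$ we thus have

$$\operatorname{Ncut}(\mathcal P_t)\le\sum_{X\in\mathcal Q_t}M(X)h_t(s(X))\le\Gamma_t\Psi_t,\qquad\text{where }\ \Psi_t=\sum_{X\in\mathcal Q_t}M(X)g_t(s(X)).$$

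A minimum is at most any weighted average. The two seeding rules therefore give

$$\Psi_t\le\sum_{X\in\mathcal Q_{t-1}}M(X)g_t(s(X))+2\lambda_t\sum_{v\in S_t}w(v)g_t(v).\tag{3.1}$$

Put $\Psi_0=0$, $\beta_t=\lambda_tn_t/\Gamma_t\in(0,1]$, and $\eta_t=\sum_{T>t}2^{t-T}\beta_T$. Then $0\le\eta_t\le1$ and $2\eta_{t-1}=\beta_t+\eta_t$.

For $t\ge2$, the definition of $g_t$ can be rewritten as

$$g_t=(1-\beta_t)\frac{h_{t-1}}{\Gamma_{t-1}}+\frac12\sum_{T\ge t}2^{T-(t-1)}\frac{h_T-h_{T-1}}{\Gamma_T}\le\Big(1-\frac{\beta_t}2\Big)g_{t-1}.$$

So the first sum in (3.1) is at most $(1-\beta_t/2)\Psi_{t-1}$. This also holds for $t=1$, when the old masses vanish.

By Lemma 2.4(ii) and $\lambda_t\le12^{t-T}\lambda_T$, the second term of (3.1) is at most

$$2\lambda_t\Big(\frac{3n_t}{\Gamma_t}+\sum_{T>t}2^{T-t}\frac{2n_T}{\Gamma_T}\Big)\le6\beta_t+4\eta_t.$$

We now show by induction that $\Psi_t\le20+8\eta_t$. This is clear for $t=0$, and the induction step is

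$$\Psi_t\le20-10\beta_t+8\eta_{t-1}+6\beta_t+4\eta_t=20+8\eta_t.$$

Hence $\Psi_t\le28$. □

**Remark 3.1** (Random seeds)**.** Looking ahead is not needed for a bound in expectation. Draw the seed of a core in proportion to weight, as for the first center in [20]. Let a remainder keep $s(X)$ with probability $M(X)/M(X')$, and otherwise draw its seed from $X$ in proportion to weight. Then (3.1) holds in expectation with any fixed non-negative function in place of $g_t$. Applying it with $h_t$ at every level up to $t$ gives

$$E[\operatorname{Ncut}(\mathcal P_t)]\le\sum_{\ell\le t}2\lambda_\ell\Big(3n_\ell+2\sum_{\ell<T\le t}n_T\Big)\le7\Gamma_t.$$

The deterministic rule makes the bound hold at all levels simultaneously.

The next step fills in the numbers of clusters between two levels.

**Lemma 3.2** (Interpolation)**.** *Let $\mathcal P'$ refine $\mathcal P$, and let $N=|\mathcal P'|-|\mathcal P|\ge1$. In polynomial time one can pass from $\mathcal P$ to $\mathcal P'$ by $N$ two-way splits, so that the normalized cut after $j$ splits is at most*

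$$2\operatorname{Ncut}(\mathcal P)+4\,\frac jN\operatorname{Ncut}(\mathcal P').$$

*Proof.* Suppose that $X\in\mathcal P$ is divided into $Y_1,\dots,Y_p$ with $p\ge2$, and put $\gamma=\sum_i\phi(Y_i)$. Split off the sets $Y_i$ in increasing order of

$$\phi(Y_i)/\gamma+w(Y_i)/w(X),$$

where $0/0$ is read as 0. These scores sum to at most 2, so the first $j$ sum to at most $2j/p$.

If $j\le p/4$, the first $j$ sets have total weight at most $w(X)/2$ and total expansion at most $2j\gamma/p$. The rest of $X$ then has expansion at most $2\phi(X)+2j\gamma/p$. If $j>p/4$, the pieces of $X$ cost at most $\gamma\le4j\gamma/p$, since merging does not increase the cost. In both cases the pieces of $X$ cost at most $2\phi(X)+4j\gamma/(p-1)$.

Give each of the $p-1$ splits in $X$ the price $\gamma/(p-1)$, and process the parts of $\mathcal P$ in increasing order of price. All $N$ prices sum to at most $\operatorname{Ncut}(\mathcal P')$. The first $j$ therefore sum to at most $(j/N)\operatorname{Ncut}(\mathcal P')$. □

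We can now prove the main theorem.

**Theorem 3.3** (Nesting)**.** *Let $\mathcal R_K$ be a family of $K$ disjoint non-empty sets, for $K=1,\dots,n$. A deterministic polynomial-time algorithm computes a hierarchy such that, for every $K$,*

$$\operatorname{Ncut}(\mathcal C_K)\le10^5\sum_{i=1}^Kr_i\le10^5\operatorname{Ncut}(\mathcal R_K).$$

*Proof.* For $K\le k_0$, use unions of components, which cost nothing. Then pass through $\mathcal P_1,\dots,\mathcal P_L$, using Lemma 3.2 between distinct consecutive partitions. Since $k_L=n$, this gives a complete hierarchy. There are at most $n$ levels. Each needs one linear program and at most $n$ minimum cuts, on numbers of polynomial length.

Let $k_{t-1}<K\le k_t$, and put $x=(K-k_{t-1})/n_t\le1$. If $K\le|\mathcal P_{t-1}|$, then $\mathcal C_K$ is a coarsening of $\mathcal P_{t-1}$ and costs at most $28\Gamma_{t-1}$.

Otherwise, the bounds $|\mathcal P_{t-1}|\ge k_{t-1}$ and $|\mathcal P_t|\ge k_t\ge K$ give

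$$\frac{K-|\mathcal P_{t-1}|}{|\mathcal P_t|-|\mathcal P_{t-1}|}\le x.$$

In either case, Lemmas 3.1 and 3.2 show that

$$\operatorname{Ncut}(\mathcal C_K)\le56\,\Gamma_{t-1}+112\,x\,\Gamma_t\le168\big(\Gamma_{t-1}+(K-k_{t-1})\lambda_t\big).$$

By Lemma 2.4(iii), this is at most $168\cdot504\sum_{i\le K}r_i$, and $168\cdot504<10^5$. The second inequality of the theorem is (2.3). □

## 4 Implications of the Nesting Theorem

### 4.1 The Price of Hierarchy.

Let $\rho_i$ be the least possible value of the largest expansion among $i$ disjoint non-empty sets. The sequence $\rho_i$ is non-decreasing. The $i$ parts of smallest expansion in an optimal $K$-partition form such a family, so

$$\sum_{i=1}^K\rho_i\le\mathrm{OPT}_K.\tag{4.1}$$

**Corollary 4.1.** *Every graph has a hierarchy such that, for all $K$,*

$$\operatorname{Ncut}(\mathcal C_K)\le10^5\sum_{i=1}^K\rho_i\le10^5\,\mathrm{OPT}_K.$$

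*Proof.* Apply Theorem 3.3 to families $\mathcal R_i$ that attain $\rho_i$. Then $r_i\le\rho_i$. □

Similarly, suppose that a polynomial-time algorithm approximates $K$-way normalized cut within $\alpha(n,K)$. Running it for each $K$ and applying Theorem 3.3 gives a hierarchy with ratio $10^5\alpha(n,K)$ at every level $K$.

### 4.2 Kernel K-means and Spectral Clustering.

In this subsection the graph has no loops or isolated vertices, and $w$ is the degree. Let $A$ be the adjacency matrix and $W=\operatorname{Diag}(w)$. With the positive semidefinite kernel $W^{-1}+W^{-1}AW^{-1}$ of [5], the weighted kernel k-means cost of a $K$-partition $\mathcal C$ is

$$n-2K+\operatorname{Ncut}(\mathcal C).$$

Since $0\le\operatorname{Ncut}(\mathcal C)\le K$, every partition is a 2-approximation for this cost when $K\le n/3$. In that range, neither the guarantee of WKKM++ nor a hierarchical guarantee for k-means says anything about the cut. We do not claim that WKKM++ alone finds good cuts.

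The eigenvalues $\nu_1\le\dots\le\nu_n$ of the normalized Laplacian do give information. The spectral relaxation shows that $\sum_{i\le K}\nu_i\le\mathrm{OPT}_K$. In the other direction, Li [10, Theorem 1.1] proves that $\rho_i\le C\sqrt{\nu_i\log(i+1)}$ for an absolute constant $C$. Corollary 4.1 then yields the following.

**Corollary 4.2** (Hierarchical Cheeger inequality)**.** *With degrees as weights, one hierarchy satisfies, for all $K$,*

$$\sum_{i=1}^K\nu_i\le\operatorname{Ncut}(\mathcal C_K)\le O(1)\sum_{i=1}^K\sqrt{\nu_i\log(i+1)}.$$

## 5 An Approximation Algorithm for All Levels

To apply Theorem 3.3 in polynomial time, we need exactly $K$ good sets for each $K$. We obtain them from a bicriteria algorithm, in rounds that each reduce the number of missing sets by a constant fraction. A similar scheme for spectral bounds is described in [10].

### 5.1 Background

We use the following result, which is the case $\varepsilon=1/4$ of [12, Theorem 1.3 and Remark 1.5].

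**Theorem 5.1** (Louis and Makarychev)**.** *Suppose that an $n$-vertex graph with edge capacities and vertex weights has a partition into $q\ge2$ parts of expansion at most $\theta$. A randomized polynomial-time algorithm finds, with high probability, a partition into at least $3q/4$ parts of expansion $O(\sqrt{\log n\log q})\,\theta$.*

Fix $K\ge2$. Let $\Lambda=O(\sqrt{\log n\log K})$, with $\Lambda\ge1$, bound this factor for all $q\le K$.

Suppose that a graph has $N\le K$ disjoint sets of expansion at most $\theta$, where $N\ge2$. As in [12], the $\lfloor N/2\rfloor$ lightest sets and the complement of their union form a partition with the same bound. Now run Theorem 5.1 for every $q\le K$, and keep the output with the most parts among those whose expansions are at most $\Lambda\theta$. We include the one-part partition as a possible output. With high probability, the number $p$ of parts is at least $\max\{2,3N/8\}$. For every $0\le N\le K$ we therefore have

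$$p-1\ge(N-1)/8.\tag{5.1}$$

### 5.2 Analysis.

**Lemma 5.2** (One round)**.** *Let $\mathcal A$ consist of $K-d$ disjoint non-empty $\lambda$-linked sets, where $d\ge1$. Let $\tau\ge\rho_{K-\lfloor d/2\rfloor}$ be positive, and put $g=\lceil d/16\rceil$. In polynomial time and with high probability, one can find $|\mathcal A|+g$ disjoint non-empty $(\lambda+6\Lambda\tau)$-linked sets, at most $2g$ of which are not in $\mathcal A$.*

*Proof.* Let $R=V\setminus\bigcup\mathcal A$ and $A_0=R^{\lambda+2\tau}$. Consider a set $B$ with $\phi(B)\le\tau$. Applying (2.2) to each set $B\cap A$ with $A\in\mathcal A$ gives

$$\operatorname{cut}(B\cap R)\le c(B\cap R,V\setminus B)+\sum_{A\in\mathcal A}c(B\cap A,V\setminus A)\le\operatorname{cut}(B)+\lambda w(B\setminus R).$$

If $w(B\setminus R)\le w(B)/2$, then Lemma 2.1(ii) shows that

$$w\big((B\cap R)\setminus A_0\big)\le\frac{\tau+\lambda/2}{\lambda+2\tau}\,w(B)=\frac{w(B)}2.$$

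In every case, then, the members of $\mathcal A\cup\{A_0\}$ cover at least half the weight of $B$. Since $\sum_Ac(B\cap A,A\setminus B)\le\operatorname{cut}(B)$, some non-empty $B\cap A$ has expansion at most $2\tau$ in the subgraph induced by $A$.

There are $|\mathcal A|+\lceil d/2\rceil$ disjoint sets of expansion at most $\tau$. Choose one such piece from each, and let $N_A$ be the number of pieces in $A$. Apply the procedure of §5.1 to each induced subgraph with $\theta=2\tau$, obtaining $p_A$ parts. Put $p_{A_0}=0$ if $A_0$ is empty. By (5.1),

$$p_{A_0}+\sum_{A\in\mathcal A}(p_A-1)\ge\frac{\lceil d/2\rceil}8\ge\frac d{16}.$$

We can therefore increase the number of sets by exactly $g$. To do so, add parts of $A_0$, and replace some members of $\mathcal A$ by two or more of their parts. This uses at most $2g$ new sets.

By (2.2), each new set $Y\subseteq A$ satisfies

$$\operatorname{cut}(Y)\le2c(Y,A\setminus Y)+(\lambda+2\tau)w(Y)\le(\lambda+6\Lambda\tau)w(Y).$$

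Finally, replace $Y$ by $Y^{\lambda+6\Lambda\tau}$ and use Lemma 2.1(i). □

**Theorem 5.3** (Approximation Ratio)**.** *A randomized polynomial-time algorithm computes a hierarchy that, with high probability, satisfies*

$$\operatorname{Ncut}(\mathcal C_K)\le O\big(\sqrt{\log n\log K}\big)\,\mathrm{OPT}_K\qquad\text{for all }2\le K\le n.$$

*Proof.* By Theorem 3.3 and (4.1), it suffices to find, for each $K$, a family of $K$ disjoint non-empty sets of cost $O(\Lambda)\sum_{i\le K}\rho_i$. If $K\le k_0$, take $K$ components.

Otherwise start from all the components, which are 0-linked, and repeat Lemma 5.2 until there are $K$ sets. In each round, try $\tau=\tau_{\min},2\tau_{\min},\dots$ until the round succeeds. Here $\tau_{\min}$ is the least positive capacity divided by $w(V)$, which is a lower bound on every positive expansion. Success can be checked, so repetition makes the total failure probability small.

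Let round $\ell$ have deficit $d_\ell$, gain $g_\ell$ and parameter $\theta_\ell$ in the role of $\tau$. Then $\theta_\ell\le2\rho_{K-\lfloor d_\ell/2\rfloor}$ and $d_{\ell+1}\le\frac{15}{16}d_\ell$. Round $j$ creates at most $2g_j$ sets, each of expansion at most $6\Lambda\sum_{\ell\le j}\theta_\ell$. Since $\sum_{j\ge\ell}g_j=d_\ell$, the final cost is at most

$$12\Lambda\sum_\ell d_\ell\theta_\ell\le24\Lambda\sum_\ell d_\ell\,\rho_{K-\lfloor d_\ell/2\rfloor}\le96\Lambda\sum_\ell\ \sum_{x=\lfloor d_\ell/4\rfloor}^{\lfloor d_\ell/2\rfloor}\rho_{K-x}.$$

A given $x$ occurs only when $\max\{1,2x\}\le d_\ell<4x+4$. The deficits decrease geometrically, so this happens in $O(1)$ rounds. The cost is therefore $O(\Lambda)\sum_{i\le K}\rho_i$. □

## 6 Limits of Hierarchical Guarantees

We end with three lower bounds. The first shows why one cannot simply refine a good partition.

**Example 6.1** (Refinement can fail)**.** Take a star whose center has weight 1. It has $M-1$ heavy leaves, each with weight and capacity $M$, and $M$ light leaves, each with weight and capacity 1. Every set that avoids the center has expansion 1, so $\mathrm{OPT}_M\ge M-1$. Separating the heavy leaves gives an $M$-partition of cost less than $2(M-1)$, which is a 2-approximation.

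In any refinement of it into $2M-1$ parts, the part containing the center has weight at most 2 and cut at least $M(M-1)$. On the other hand, pairing the center with one heavy leaf shows that $\mathrm{OPT}_{2M-1}<3(M-1)$. Every such refinement thus loses a factor of at least $M/6$.

**Example 6.2** (The largest expansion)**.** Replace the sum in the objective by a maximum. Take a star with $M$ leaves and unit weights and capacities, together with an isolated vertex of weight $M$. The optimum for $K=2$ is zero, so any finite ratio forces the first split to separate the isolated vertex.

For $K=M+1$, the part containing the center then has expansion at least $(M-1)/2$. Pairing the center with the isolated vertex achieves a maximum of 1. The price of hierarchy for this objective is therefore $\Omega(n)$.

Multi-way relations are often modeled by hypergraphs, where $\operatorname{cut}(S)$ is the total capacity of the hyperedges that meet both $S$ and its complement. This function is still symmetric and submodular. Those two properties are not enough for Corollary 4.1.

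**Theorem 6.3** (Hypergraphs)**.** *For every integer $j\ge9$ there is a hypergraph with $n=j+j^4$ vertices and positive vertex weights in which every hierarchy has $\operatorname{Ncut}(\mathcal C_K)>(j/9)\,\mathrm{OPT}_K$ for some $K$.*

*Proof.* Let $\varepsilon>0$ be sufficiently small in terms of $j$. Take vertices $u_1,\dots,u_j$ of weight 1, and vertices $v_{i\ell}$ of weight $\varepsilon^\ell$ for $1\le i\le j$ and $1\le\ell\le j^3$. Join $v_{i\ell}$ to $u_i$ by an edge of capacity 1. Add one hyperedge of capacity $j$ that contains all vertices. *Row* $i$ consists of $u_i$ and its neighbors $v_{i\ell}$, and *column* $\ell$ consists of $v_{1\ell},\dots,v_{j\ell}$.

Suppose that a hierarchy has ratio at most $j/9$ at every level. The rows show that $\mathrm{OPT}_j\le j^2$. A part containing no $u_i$ has expansion at least $j/(n\varepsilon)$. So each part of $\mathcal C_j$ contains exactly one $u_i$ and has weight at most 2.

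Call $v_{i\ell}$ *displaced* if $\mathcal C_j$ separates it from $u_i$. Each displaced vertex contributes at least 1 to $\operatorname{Ncut}(\mathcal C_j)$, so at most $j^3/9$ vertices are displaced.

Now fix $\ell$ and let $K=\ell j+1$. Take column $\ell$ as one part, the vertices of earlier columns as singletons, and what remains of each row as one part. Column $\ell$ has expansion $2\varepsilon^{-\ell}$, and the other parts cost $O_j(\varepsilon^{1-\ell})$ in total. Hence $\mathrm{OPT}_K\le3\varepsilon^{-\ell}$.

Only $\ell j$ vertices are heavier than $\varepsilon^\ell$, so some part $Y\in\mathcal C_K$ contains none of them. If $Y$ has $y$ vertices of column $\ell$, then

$$\frac{j}{(y+1)\varepsilon^\ell}\le\phi(Y)\le\frac j9\cdot3\varepsilon^{-\ell},$$

so $y\ge2$. Since $Y$ lies inside one part of $\mathcal C_j$, column $\ell$ contains a displaced vertex. This holds for all $j^3$ columns, which is a contradiction. □

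The best constant in Corollary 4.1 remains open.
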